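\documentclass[12pt]{article}
\usepackage{typearea}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bnu}{\bar\nu}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Exact finite range bounds in stable-type concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a functional of a Poisson process whose intensity is an $\alpha$-stable L\'evy measure, and suppose that adding a point $y$ changes $F$ by at most $\|y\|$. For $\alpha\in(1,2)$ and $x$ in an explicit interval $(0,x_0]$, we prove that the largest possible value of $P(F-E[F]\ge x)$ is exactly $\exp(-cx^{\alpha/(\alpha-1)})$, with an explicit $c$. Up to an additive constant, the only extremal functional is minus the sum of the norms of the jumps above a suitable level $R$. We locate the end of the interval where this formula holds, asymptotically as $\alpha\to2$. For Lipschitz functions of a stable vector, the sharp constant as $x\to0$ is $\alpha^{\alpha/(\alpha-1)}c$. In the second part, $\alpha\in(0,2)$. We show that the sum of the norms of the large jumps maximizes the deviations above any sufficiently high quantile, and above the median when $\alpha$ is small enough, for all $x>0$ outside the window $(R,4R)$.

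\medskip\noindent
{\bf AMS Subject Classification.} 60E07, 60E15, 60G55.
\end{abstract}

\section{Introduction and preliminaries}
\label{sec:intro}

This note asks which functional of a stable Poisson process is the least concentrated, and gives an exact answer in several ranges of deviation.

Let $\alpha\in(0,2)$ and let $\sigma$ be a finite measure on the Euclidean sphere $S^{d-1}$, with total mass $s>0$. Under $P$, let $\om$ be a Poisson process on $\mathbb R^d\setminus\{0\}$ with intensity
$$
\nu(B)=\int_{S^{d-1}}\sigma(d\xi)\int_0^\infty\ind_B(r\xi)\,r^{-1-\alpha}\,dr .
$$
Write $D_yF(\om)=F(\om\cup\{y\})-F(\om)$, and let $\Lip$ be the class of real functionals such that
\begin{equation}
\label{eq:Lip}
|D_yF(\om)|\le\|y\|,\qquad P(d\om)\otimes\nu(dy)\mbox{-a.e.}
\end{equation}
A stable vector $X$ with L\'evy measure $\nu$ can be realized as a stochastic integral with $D_yX=y$. Then $f(X)\in\Lip$ for every $1$-Lipschitz function $f$.

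Houdr\'e and Marchal \cite{HM} proved dimension free deviation bounds of order $x^{-\alpha}$ for $f(X)$. These were extended to $\Lip$ in \cite{BHP} and to L\'evy processes in \cite{HM2}. Marchal \cite{Ma} found an exponential regime for $\alpha$ near $2$. Breton and Houdr\'e \cite{BH} then studied finite ranges for general $\alpha$. In their lower range ($\alpha>1$ and $x$ small), they bound $P(F-E[F]\ge x)$ by an expression of the form $\exp(-c_1x^{\alpha/(\alpha-1)})+c_2x^{\alpha/(\alpha-1)}$. All these proofs cut $\nu$ at a level $R$ and count the presence of a larger jump as an error. We show that the discarded jumps carry the extremal functional, namely
$$
\Sigma_R=\sum_{y\in\om,\ \|y\|>R}\|y\| .
$$

In Section \ref{sec:mean}, $\alpha\in(1,2)$ and we study $\Theta(x)=\sup_{F\in\Lip}P(F-E[F]\ge x)$. Proposition \ref{prop:mean} states that, on an explicit interval $(0,x_0]$,
\begin{equation}
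\label{eq:main}
\Theta(x)=e^{-\Psi(x)},\qquad\mbox{where}\quad
\Psi(x)=\frac{\big((\alpha-1)x\big)^{\alpha/(\alpha-1)}}{\alpha\,s^{1/(\alpha-1)}},
\end{equation}
and that a suitable $-\Sigma_R$ is the only maximizer up to additive constants. In Section \ref{sec:end} we find an equivalent, as $\alpha\to2$, of the point where \eqref{eq:main} stops being true. In Section \ref{sec:vec} we show that for Lipschitz functions of a stable vector, $\Psi(x)$ is replaced by $\Psi(\alpha x)$, to first order as $x\to0$.

In Section \ref{sec:quant}, $\alpha\in(0,2)$ and deviations are measured from a quantile of order $p=P(\Sigma_R=0)\ge1/2$. When $\alpha\log(1/p)/(2-\alpha)^2$ is below a universal constant, $\Sigma_R$ is extremal for every $x>0$ outside $(R,4R)$. It is not extremal just above $R$. This covers the median for small $\alpha$. We also comment on the lower range about a median, which is left open for $\alpha\le1$ at the end of \cite{BH}.

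More recent inequalities for Poisson functionals and stable laws, such as \cite{BP,GST,ACDH}, give upper bounds by entropy methods. To our knowledge, no exact value of $\Theta$ was known. The exact deviation from the mean is known for the Gaussian measure \cite{Bo}, and more generally when a single set of each measure minimizes all the enlargements \cite{Dz}. We borrow from these two papers the reduction to non-negative functions vanishing on a set of given measure. Their isoperimetric argument does not apply to our extremal set, see Remark \ref{rem:window}.

The proofs keep the truncation of \cite{HM} but let its level vary: the jumps are restored one at a time, by increasing norm. Mecke's formula turns the resulting telescoping sum into a weight depending only on the largest jump. Maximizing the mean then becomes a Neyman--Pearson problem.

\medskip

We now fix the notation and recall the standard tools. The norms of the points of $\om$ form a Poisson process with density $n(r)=sr^{-1-\alpha}$. They are a.s.\ distinct, and $M$ denotes the largest one. Set
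$$
\bnu(r)=\frac{s}{\alpha r^\alpha},\qquad \nu(r,r')=\bnu(r)-\bnu(r'),\qquad
V(r)=\int_{\|y\|\le r}\|y\|^2\nu(dy)=\frac{s\,r^{2-\alpha}}{2-\alpha}.
$$
Dilating the points and the functionals by a factor $a$ changes $s$ into $a^\alpha s$. We write $E[Z;A]$ for $E[Z\ind_A]$.

Let $\om_u=\{y\in\om:\|y\|\le u\}$, $F_u=F(\om_u)$ and $F_\infty=F$. The law of $\om_u$ is $P(\,\cdot\mid M\le u)$, and $P(M\le u)=e^{-\bnu(u)}$. Mecke's formula \cite[Th.~4.1]{LP2} says that for $h\ge0$,
$$
E\sum_{y\in\om}h(\om\setminus\{y\},y)=\int E[h(\om,y)]\,\nu(dy).
$$
Let $F\in\Lip$. Applied to the exceptional set in \eqref{eq:Lip}, the formula shows that a.s., for every $y\in\om$, deleting $y$ from $\om$ or from $\om_{\|y\|}$ changes $F$ by at most $\|y\|$. Thus the step function $u\mapsto F_u$ jumps by at most $u$ in absolute value at $u=\|y\|$, and $|F-F_u|\le\Sigma_u$.

We use the norm as time. Let $(\cF_t)$ be the augmented filtration of $(\om_t)$ and let $\tilde\om=\om-\nu$. Clark's formula \cite{LP1} states that for every $H\in L^2(P)$,
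\begin{equation}
\label{eq:Clark}
E[H\mid\cF_t]=E[H]+\int_{\|y\|\le t}\nabla_yH\ \tilde\om(dy),\qquad
\nabla_yH=E[D_yH\mid\cF_{\|y\|-}].
\end{equation}
For $F\in\Lip$, the bounded truncations of $F_u$ therefore have variance at most $V(u)$. Hence $F_u\in L^2$, and $F$ is integrable if $\alpha>1$. The martingale $N_t=E[F_u\mid\cF_t]$, $0\le t\le u$, starts from $E[F_u]$, has jumps bounded by $u$, and has predictable bracket at most $V(u)$. So for every stopping time $T\le u$ and every $t>0$,
\begin{equation}
\label{eq:Bennett}
E[F_u^2\mid\cF_T]\le N_T^2+V(u),\qquad
P\big(\pm(F_u-N_T)\ge t\mid\cF_T\big)\le\Big(\frac{eV(u)}{ut}\Big)^{t/u}.
\end{equation}
The second bound is the Bennett--Freedman inequality \cite{Fr}. It is trivial if $ut\le V(u)$. Otherwise it follows from the supermartingale $\exp(\pm\theta N-u^{-2}e^{\theta u}\langle N\rangle)$ with $e^{\theta u}=ut/V(u)$.

\section{Deviation from the mean for index $\alpha>1$}
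\label{sec:mean}

Let $\Lip_+$ be the set of non-negative members of $\Lip$. For $G\in\Lip_+$, put
\begin{equation}
\label{eq:delta}
\delta(u)=P(G_u>0)=e^{\bnu(u)}P(G>0,\ M\le u).
\end{equation}
The two lemmas below deal with the large and the small jumps respectively. They hold for all $\alpha\in(0,2)$ and are used again in Section \ref{sec:quant}.

\begin{lemma}
\label{lem:large}
Let $h,k\ge0$ be measurable and let $\bar k(r)=E[k(r,\Sigma_r)]$. Then
\begin{equation}
\label{eq:largest}
E\sum_{y\in\om}h(\om_{\|y\|})\,k(\|y\|,\Sigma_{\|y\|})=E\big[e^{\bnu(M)}\,\bar k(M)\,h(\om)\big].
\end{equation}
In particular, with $w(r)=re^{\bnu(r)}$, for $G\in\Lip_+$ and $0<u<v\le\infty$,
\begin{equation}
\label{eq:tele}
E[G_v]\le E[G_u]+E\big[w(M);\ G>0,\ u<M\le v\big].
\end{equation}
\end{lemma}

\begin{proof}
By Mecke's formula and the independence of $\om_r$ and $\Sigma_r$, the left-hand side of \eqref{eq:largest} equals
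$$
\int\bar k(\|y\|)\,E\big[h(\om_{\|y\|}\cup\{y\})\big]\nu(dy)
=\int e^{\bnu(\|y\|)}\,\bar k(\|y\|)\,E\big[h(\om\cup\{y\});\ M\le\|y\|\big]\nu(dy).
$$
A second use of Mecke's formula turns this into the expectation of a sum over $y\in\om$ in which only the largest point contributes. This is the right-hand side of \eqref{eq:largest}.

Since $G\ge0$, the function $r\mapsto G_r$ can only jump upwards to a positive value. Hence
$$
G_v\le G_u+\sum_{y\in\om,\ u<\|y\|\le v}\|y\|\,\ind_{\{G(\om_{\|y\|})>0\}},
$$
and \eqref{eq:tele} follows from \eqref{eq:largest}.
\end{proof}

\begin{lemma}
\label{lem:small}
Let $G\in\Lip_+$ and $u>0$, and assume $\delta(u)\le1/2$. Then
\begin{align}
\label{eq:small1}
E[G_u]&\le\sqrt{u^2+4V(u)}\ \delta(u),\\
\label{eq:small2}
P\big(G_u\ge u+\sqrt{V(u)}+t\big)&\le2\delta(u)\Big(\frac{eV(u)}{ut}\Big)^{t/u},\qquad t>0.
\end{align}
\end{lemma}

\begin{proof}
Write $V=V(u)$ and $N_t=E[G_u\mid\cF_t]$. By \eqref{eq:Bennett} and the Cauchy--Schwarz inequality, for every stopping time $T\le u$,
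\begin{equation}
\label{eq:CS}
P(G_u>0\mid\cF_T)\ge\frac{N_T^2}{N_T^2+V}.
\end{equation}
Taking $T=0$ gives $N_0\le\sqrt V$.

Let $L>0$ solve $L(L+u)=V$. Then $K:=2L+u=\sqrt{u^2+4V}$ and $\sqrt V\le L+u$. Let $T=u\wedge\inf\{t:N_t\ge L\}$, so that $N_T\le L+u$. We claim that
$$
N_T\le K\,P(G_u>0\mid\cF_T).
$$
If $N_T\ge L$, this follows from \eqref{eq:CS}, because the convex function $z+V/z$ equals $K$ at both ends of $[L,L+u]$. If $N_T<L$, then $T=u$ and $N_T=G_u\le K\ind_{\{G_u>0\}}$. Taking expectations gives \eqref{eq:small1}.

Now let $T=u\wedge\inf\{t:N_t\ge\sqrt V\}$, so that $N_T\le u+\sqrt V$. By \eqref{eq:CS}, $P(N_T\ge\sqrt V)\le2\delta(u)$. The event in \eqref{eq:small2} is contained in $\{N_T\ge\sqrt V,\ G_u-N_T\ge t\}$, and \eqref{eq:Bennett} concludes.
\end{proof}

\subsection{The exact lower range}
\label{sec:exact}

For the rest of Section \ref{sec:mean}, $\alpha\in(1,2)$. Set
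$$
x_R=E[\Sigma_R]=\frac{s\,R^{1-\alpha}}{\alpha-1},\qquad\mbox{so that}\quad\Psi(x_R)=\bnu(R).
$$
The functional $F=-\Sigma_R$ belongs to $\Lip$, and $P(F-E[F]\ge x_R)=P(\Sigma_R=0)=e^{-\bnu(R)}$. Hence $\Theta(x)\ge e^{-\Psi(x)}$ for every $x>0$.

\begin{prop}
\label{prop:mean}
Let $\alpha\in(1,2)$ and
$$
0<x\le x_0:=\frac{(2-\alpha)^{(\alpha-1)/\alpha}}{5^{\alpha-1}(\alpha-1)}\ s^{1/\alpha}.
$$
Then every $F\in\Lip$ satisfies
$$
P(F-E[F]\ge x)\le\exp\left(-\frac{\big((\alpha-1)x\big)^{\alpha/(\alpha-1)}}{\alpha\,s^{1/(\alpha-1)}}\right).
$$
Equality holds if and only if $F+\Sigma_R$ is a.s.\ constant, where $R$ is defined by $x_R=x$.
\end{prop}

We isolate the main step, since it also serves in Section \ref{sec:end}.

\begin{lemma}
\label{lem:crit}
Let $s^{1/\alpha}\le u<R$ and $0<K<w(R)e^{-\bnu(u)}$. Assume that $E[G_u]\le K\delta(u)$ for every $G\in\Lip_+$ such that $P(G=0)\ge e^{-\bnu(R)}$. Then the conclusions of Proposition \ref{prop:mean} hold at $x=x_R$.
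\end{lemma}

\begin{proof}
Suppose that $P(F-E[F]\ge x_R)\ge e^{-\bnu(R)}$. It is enough to show that $F+\Sigma_R$ is constant. The functional $G=(E[F]+x_R-F)^+$ belongs to $\Lip_+$ and satisfies
$$
E[G]\ge x_R,\qquad P(G>0)\le P(M>R).
$$
Let $W=w(M)$ on $\{M>u\}$ and $W=Ke^{\bnu(u)}$ on $\{M\le u\}$. By \eqref{eq:tele}, \eqref{eq:delta} and the assumption, $E[G]\le E[W;G>0]$. By \eqref{eq:largest}, $x_R=E[W;M>R]$. Therefore
$$
0\ge x_R-E[G]\ge E\big[(W-w(R))(\ind_{\{M>R\}}-\ind_{\{G>0\}})\big]+w(R)\big(P(M>R)-P(G>0)\big).
$$
Since $w'(r)=e^{\bnu(r)}(1-sr^{-\alpha})$, the function $w$ is strictly increasing on $[u,\infty)$. So $W>w(R)$ on $\{M>R\}$ and $W<w(R)$ on $\{M<R\}$. Both terms on the right are thus non-negative, and they must vanish. It follows that $E[G]=x_R$ and that $\{G>0\}=\{M>R\}$ a.s.

The last identity gives $G_R=0$, hence $G\le\Sigma_R$. The means being equal, $G=\Sigma_R$. Finally, $E[G]=x_R$ forces $G=E[F]+x_R-F$ a.s.
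\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Take $u=(s/(2-\alpha))^{1/\alpha}\ge s^{1/\alpha}$, so that $V(u)=u^2$ and $\bnu(u)\le1$. The condition $x\le x_0$ means $R\ge5u$, and then $\bnu(R)\le1/5$. If $G\in\Lip_+$ and $P(G=0)\ge e^{-\bnu(R)}$, then \eqref{eq:delta} gives
$$
\delta(u)\le e\,(1-e^{-1/5})<1/2 .
$$
By \eqref{eq:small1}, $E[G_u]\le\sqrt5\,u\,\delta(u)$. On the other hand, $\nu(u,5u)=(2-\alpha)\int_1^5r^{-1-\alpha}dr\le4/5$, so
$$
w(R)e^{-\bnu(u)}\ge w(5u)e^{-\bnu(u)}\ge5e^{-4/5}u>\sqrt5\,u .
$$
Lemma \ref{lem:crit} applies with $K=\sqrt5\,u$.
\end{proof}

\begin{Rem}[On the constant and the range]
Take $s=1$. As $x\to0$, the bounds in \cite[Prop.~1 and 6]{BH} have the form $1-(c'+o(1))x^{\alpha/(\alpha-1)}$ with $c'\le(2-\alpha)/4$. The exponent found there is thus the right one. The true constant, however, is $(\alpha-1)^{\alpha/(\alpha-1)}/\alpha$, which tends to $1/2$ as $\alpha\to2$.

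At the end of our interval, $\Psi(x_0)=(2-\alpha)/(\alpha5^\alpha)$. Formula \eqref{eq:main} cannot hold for all $x$, since $\Sigma_1$ has a polynomial upper tail.
\end{Rem}

\subsection{End of the lower range for index close to $2$}
\label{sec:end}

Let $x^*$ be the supremum of those $z$ such that \eqref{eq:main} holds on $(0,z]$. We know that $x_0\le x^*<\infty$. Near $\alpha=2$, the value $x_0$ misses $x^*$ only by a factor of order $\sqrt{\log(1/(2-\alpha))}$.

\begin{prop}
\label{prop:end}
As $\alpha\to2$, uniformly in $d$ and $\sigma$,
$$
x^*\sim s^{1/\alpha}\sqrt{2(2-\alpha)\log\frac1{2-\alpha}}\ .
$$
\end{prop}

The proof needs an improvement of \eqref{eq:small1} when $\delta(u)$ is very small.

\begin{lemma}
\label{lem:fine}
Let $G\in\Lip_+$, $\gamma\in(0,1]$, and $u,k>0$ with $ku<1$. Then $\mu=E[G_u]$ satisfies
$$
\mu\le\frac{\delta(u)}k+\mu\,(k\mu)^\gamma\exp\left(\frac{\gamma(1+\gamma)k^2V(u)}{2(1-ku)^3}\right).
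$$
\end{lemma}

\begin{proof}
Assume $\mu>0$. Let $N_t=E[G_u\mid\cF_t]$ and $Q_t=P(G_u>0\mid\cF_t)$. Let $T$ be the first $t\in[0,u]$ such that $Q_t\ge kN_t$, with $T=\infty$ if there is none. By optional stopping, $E[G_u;T\le u]\le\delta(u)/k$. On $\{T=\infty\}$ we have $kG_u>\ind_{\{G_u>0\}}$, hence $kG_u>1$. Thus
\begin{equation}
\label{eq:fine1}
\mu\le\frac{\delta(u)}k+k^\gamma E\big[G_u^{1+\gamma};\ T=\infty\big].
\end{equation}

Since $G\ge0$, condition \eqref{eq:Lip} improves to
$$
-\|y\|\,\ind_{\{G_u(\om)>0\}}\le D_yG_u(\om)\le\|y\|\,\ind_{\{G_u(\om\cup\{y\})>0\}}.
$$
Write $t=\|y\|$, condition on $\cF_{t-}$, and use \eqref{eq:Clark} for $G_u$ and for $\ind_{\{G_u>0\}}$. We get
\begin{equation}
\label{eq:fine2}
\nabla_yG_u\ge-t\,Q_{t-}\quad\mbox{a.e.},\qquad N_t-N_{t-}\le t\,Q_t\quad\mbox{for all $t$, a.s.}
\end{equation}
Put $h(y)=\nabla_yG_u/N_{t-}$ if $t\le T\wedge u$ and $N_{t-}>0$, and $h(y)=0$ otherwise. By \eqref{eq:fine2}, $h(y)\ge-kt$. Let $\bar h(y)=h(y)\wedge\frac{kt}{1-ku}$, and let $\mathcal E$ be the stochastic exponential of $\int\bar h\,d\tilde\om$.

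On $\{T=\infty\}$, the non-negative martingale $N$ ends at a positive value. It thus stays away from $0$, and $N/\mu$ is the stochastic exponential of $\int h\,d\tilde\om$. On the same event, \eqref{eq:fine2} gives $N_t-N_{t-}\le ktN_t$, so $h=\bar h$ at every point of $\om$. The compensated integrals of $h$ and $\bar h$ then have the same jumps, and the first is the smaller because $h\ge\bar h$. Hence $G_u\le\mu\,\mathcal E_u$ on $\{T=\infty\}$.

Set $q=(1+\bar h)^{1+\gamma}-1-(1+\gamma)\bar h$. By It\^o's formula, $\mathcal E_t^{1+\gamma}\exp(-\int_{\|y\|\le t}q\,d\nu)$ is a positive local martingale. By Taylor's formula and $1+\bar h\ge1-ku$,
$$
q(y)\le\frac{\gamma(1+\gamma)\,k^2\|y\|^2}{2(1-ku)^3}.
$$
So $E[\mathcal E_u^{1+\gamma}]$ is at most the exponential in the statement, and \eqref{eq:fine1} concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:end}]
Let $\eps=2-\alpha$. By scaling, assume $s=\eps$. Put $\ell=\sqrt{2\log(1/\eps)}$ and $u=\ell^{-2}$. For small $\eps$ we have $u\ge s^{1/\alpha}$ and $V(u)=u^\eps\le1$. Moreover $V(u)\to1$ and $\bnu(u)\to0$. Since $\eps^{1/\alpha}\sim\sqrt\eps$, the claim is that $x^*\sim\eps\ell$. For fixed $a>0$, we have $x_{a/\ell}\sim\eps\ell/a$.

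\smallskip\noindent
{\it Lower bound.} Fix $a>1$, $\kappa\in(1/a,1)$, and $\gamma\in(0,1]$ with $(1+\gamma)\kappa^2<1$. Let $R\ge a/\ell$ and let $G\in\Lip_+$ satisfy $P(G=0)\ge e^{-\bnu(R)}$. For small $\eps$, $\delta(u)\le e^{\bnu(u)}\bnu(R)\le\eps\ell^2$, and then $\mu=E[G_u]\le3\eps\ell^2$ by \eqref{eq:small1}. Lemma \ref{lem:fine} with $k=\kappa\ell$ gives
$$
\mu\le\frac{\delta(u)}{\kappa\ell}+\mu\Big(3\ell^3\,\eps^{1-(1+\gamma)\kappa^2+o(1)}\Big)^\gamma .
$$
Thus $\mu\le K\delta(u)$ with $K=(1+o(1))/(\kappa\ell)$, uniformly in $R$ and $G$. Since $w(R)e^{-\bnu(u)}\ge(1-o(1))a/\ell>K$, Lemma \ref{lem:crit} applies to all $R\ge a/\ell$. Hence $x^*\ge x_{a/\ell}$ for small $\eps$.

\smallskip\noindent
{\it Upper bound.} Fix $0<a<b<1$ and $1<b_1<b_2<1/b$. Let $t_0=b_1\ell$, $\theta=b_2\ell$ and $S=\int_{\|y\|\le u}\|y\|\,\tilde\om(dy)$. Since $\ell u\to0$, we have $\log E[e^{t_0S}]\sim t_0^2/2$, so $P(S>t_0)\le\eps$ for small $\eps$. Under the probability with density $e^{\theta S}/E[e^{\theta S}]$, the mean of $S$ is equivalent to $\theta$ and its variance tends to $1$. So $S-t_0\to\infty$ in this probability, and
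$$
\int_{t_0}^\infty\theta^2e^{\theta t}E[(S-t)^+]\,dt
=E\Big[e^{\theta S}-e^{\theta t_0}\big(1+\theta(S-t_0)\big);\ S>t_0\Big]\sim E[e^{\theta S}].
$$
On the other hand,
$$
\int_{t_0}^\infty\theta^2e^{\theta t}\,\frac b\ell\,P(S>t)\,dt\le b\,b_2\,E[e^{\theta S}],
$$
and $bb_2<1$. Hence there is $t\ge t_0$ such that $\beta=P(S>t)\in(0,\eps]$ satisfies $E[(S-t)^+]>b\beta/\ell$.

Let $R=a/\ell$, fix $\eta>0$ with $(1+\eta)a<b$, and define $R'>R$ by $\nu(R,R')=(1+\eta)\beta$. This is possible, and $R'\sim R$, because $\bnu(R)/\eps\to\infty$. As $u<R'$, the functional $G=(S-t)^++\Sigma_{R'}$ belongs to $\Lip$. For small $\eps$,
$$
P(G=0)=(1-\beta)e^{(1+\eta)\beta}e^{-\bnu(R)}>e^{-\bnu(R)},\qquad
E[G]\ge x_R+\frac{b\beta}\ell-R'(1+\eta)\beta>x_R .
$$
So $F=-G$ shows that $\Theta(x_R)>e^{-\Psi(x_R)}$, and $x^*\le x_{a/\ell}$. Letting $a\to1$ in both bounds ends the proof.
\end{proof}

\begin{Rem}[The Gaussian competitor]
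The variable $S$ is nearly a standard Gaussian, and $-(S-t)^+$ is the analogue of the extremal function of \cite{Bo}. For $\alpha$ near $2$, the lower range thus ends when it starts to pay to combine this function with the large jumps.
\end{Rem}

\subsection{Lower range for stable random vectors}
\label{sec:vec}

Proposition \ref{prop:mean} applies to $F=f(X)$. But a Lipschitz function cannot ignore a jump of norm just below $R$ while counting in full a jump of norm just above $R$. To first order, this costs exactly a factor $\alpha$ in $x$.

\begin{prop}
\label{prop:vec}
Let $X$ be a stable vector of index $\alpha\in(1,2)$ with L\'evy measure $\nu$. As $x\to0$,
$$
\sup_{f\ 1\text{-Lipschitz}}P\big(f(X)-E[f(X)]\ge x\big)=\exp\big(-(1+o(1))\,\Psi(\alpha x)\big).
$$
In the upper bound, the $o(1)$ depends only on $x$, $\alpha$ and $s$.
\end{prop}

\begin{proof}
Let $g\ge0$ be $1$-Lipschitz and suppose that $G=g(X)$ satisfies $P(G>0)\le\bnu(R)$. We first show that, as $R\to\infty$,
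\begin{equation}
\label{eq:vec}
E[G]\le\big(1+O(R^{-1/2})\big)\,x_R/\alpha,
\end{equation}
with constants depending only on $\alpha$ and $s$.

Let $u=\sqrt R$ and $Y=X-\sum_{y\in\om,\,\|y\|>u}y$, so that $G_u=g(Y)$. Put $\pi(y)=P(g(Y+y)>0)\ind_{\{\|y\|>u\}}$. Keeping only the configurations with at most one point of norm larger than $u$, we get
\begin{equation}
\label{eq:budget}
\delta(u)+\int\pi\,d\nu\le e^{\bnu(u)}\bnu(R).
\end{equation}
By Mecke's formula, the remaining configurations contribute at most $\bnu(u)x_u$ to $E[\Sigma_u]$. Hence
\begin{equation}
\label{eq:three}
E[G]\le E[G_u]+\int_{\|y\|>u}E\big[(g(Y+y)-g(Y))^+\big]\nu(dy)+\bnu(u)x_u .
\end{equation}
The last term is $O(R^{1/2-\alpha})$. So is the first, by \eqref{eq:small1} and \eqref{eq:budget}.

For $\xi\in S^{d-1}$, the derivative of $t\mapsto g(Y+t\xi)$ vanishes a.e.\ on the zero set of this function. So for $r>u$,
$$
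\big(g(Y+r\xi)-g(Y)\big)^+\le u\,\ind_{\{g(Y+r\xi)>0\}}+\int_u^r\ind_{\{g(Y+t\xi)>0\}}\,dt .
$$
Since $\int_t^\infty r^{-1-\alpha}dr=(t/\alpha)\,t^{-1-\alpha}$, the middle term of \eqref{eq:three} is at most $\int(u+\|y\|/\alpha)\pi(y)\nu(dy)$. By \eqref{eq:budget}, $u\int\pi\,d\nu=O(R^{1/2-\alpha})$ and
$$
\int\|y\|\,\pi(y)\,\nu(dy)\le\int(\|y\|-R)^+\nu(dy)+R\int\pi\,d\nu\le x_R+R\,\bnu(R)\big(e^{\bnu(u)}-1\big).
$$
This proves \eqref{eq:vec}.

Now take $g=(E[f(X)]+x-f)^+$, so that $E[G]\ge x$. Fix $\eta\in(0,1)$ and define $R$ by $x_R=(1-\eta)\alpha x$. For small $x$, \eqref{eq:vec} is impossible, so $P(G>0)>\bnu(R)$. This means that
$$
P\big(f(X)-E[f(X)]\ge x\big)<1-\Psi\big((1-\eta)\alpha x\big),
$$
which gives the upper bound.

For the lower bound, recall that $P(\|X\|>R)\sim\bnu(R)$ as $R\to\infty$, see \cite[Section 4.4]{ST}. Choose $R$ such that $E[(\|X\|-R)^+]=x$. Integrating the tail gives $x\sim x_R/\alpha$. For $f=-(\|\cdot\|-R)^+$, the deviation probability is $P(\|X\|\le R)=1-(1+o(1))\Psi(\alpha x)$.
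\end{proof}

\section{Deviation from a quantile for index $\alpha\in(0,2)$}
\label{sec:quant}

When $\alpha\le1$ the mean need not exist. We now measure deviations from a quantile, and obtain an exact inequality of isoperimetric type.

\begin{prop}
\label{prop:quant}
There is a universal constant $c_0>0$ with the following property. Let $\alpha\in(0,2)$ and $p\in[1/2,1)$ satisfy
\begin{equation}
\label{eq:cond}
\alpha\log(1/p)\le c_0(2-\alpha)^2,
\end{equation}
and define $R$ by $e^{-\bnu(R)}=p$. If $F\in\Lip$ and $P(F\le m)\ge p$, then
\begin{equation}
\label{eq:iso}
P(F-m\ge x)\le P(\Sigma_R\ge x)\qquad\mbox{for all }x\in(0,R]\cup[4R,\infty).
\end{equation}
Equality holds for $F=\Sigma_R$ and $m=0$.
\end{prop}

For $x\le R$ the right-hand side is $1-p$, and there is nothing to prove. By scaling, assume from now on that $R=1$ and $x\ge4$. Then $s=\alpha\log(1/p)$, and \eqref{eq:cond} gives, with $V=V(1)$,
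$$
s\le4c_0,\qquad V\le2c_0,\qquad V^2\le c_0s .
$$
Below, $c_0$ is taken small enough. The letter $C$ denotes universal constants which do not depend on $c_0$, and $o(1)$ denotes quantities tending to $0$ with $c_0$, uniformly in all the other parameters.

Let $G=(F-m)^+$. Let $\Lambda_u$ be $e^{\bnu(u)}$ times the law of $\Sigma_u$, and set
$$
\chi(z)=\Lambda_1([x-z,x)),\qquad\rho(u)=\Lambda_u([x-u,x)),\qquad B=\{G<x\le G_1+\Sigma_1\}.
$$
Since $G\le G_1+\Sigma_1$ and $G_1$ is independent of $\Sigma_1$,
$$
P(G\ge x)=P(\Sigma_1\ge x)+p\,E[\chi(G_1)]-P(B).
$$
We must therefore show that the gain from the small jumps is at most the loss on the large ones:
\begin{equation}
\label{eq:goal}
p\,E[\chi(G_1)]\le P(B).
\end{equation}

\subsection*{Estimates on the compound Poisson law}

\begin{lemma}
\label{lem:cp}
Let $J=(x/2,x)$, $j=\nu(x/2,x)$ and $\phi(z)=(z-1)^++s^{-1}z^3\ind_{\{z>3\}}$. Under the assumptions above:
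\begin{itemize}
\item[(a)] $\rho(1)\le Cn(x)$ and $\rho(1)\le j/(2+j)$;
\item[(b)] $\rho(u)\ge\rho(1)+\frac12(u-1)n(x)$ for $1\le u\le x/2$, and $\rho(u)\ge1$ for $u\ge x$;
\item[(c)] $\chi(z)\le\rho(1)+n(x)\big(z-1+C\phi(z)\big)$ for $z>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The measure $\Lambda_u$ consists of a unit atom at $0$ and of the density $\lambda_u=\sum_{k\ge1}n_u^{*k}/k!$, where $n_u=n\ind_{(u,\infty)}$. Among $k$ numbers with sum $t$, one is at least $t/k$. Since $\bnu(1)\le\log2$, this gives $n_1^{*k}(t)\le k\,n(t/k)\,\bnu(1)^{k-1}\le k^4n(t)$. Thus
\begin{equation}
\label{eq:dens}
\lambda_u\ge n_u,\qquad\lambda_1\le Cn .
\end{equation}

(a) The first bound follows from \eqref{eq:dens}. Since $xn(x)/2\le j\le s$, it implies the second one when $x$ exceeds a universal constant $x_1$. If $4\le x\le x_1$, then $j\ge s/C$ and
$$
\rho(1)\le\nu(x-1,x)+\sum_{k\ge2}\frac{\nu(1,x_1)^k}{k!}\le\nu(x-1,x)+Cs^2 .
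$$
As $rn(r)$ decreases, $\nu(x-1,x)/j\le\log(4/3)/\log2<0.42$. Hence $\rho(1)\le(0.42+o(1))j\le j/(2+j)$.

(b) Let $1\le u\le x/2$. The difference $(\Lambda_1-\Lambda_u)([x-1,x))$ is $1/p$ times the probability that $\Sigma_1\in[x-1,x)$ and that some point has norm in $(1,u]$. By Mecke's formula and \eqref{eq:dens}, it is at most
$$
\int_1^un(v)\,\Lambda_1([x-1-v,x-v))\,dv\le Cs(u-1)n(x),
$$
because $x-1-v\ge x/4$. Also $\Lambda_u([x-u,x-1))\ge(u-1)n(x)$, because $x-u\ge u$. So $\rho(u)-\rho(1)\ge(1-Cs)(u-1)n(x)$. For $u\ge x$, the interval $[x-u,x)$ contains the atom at $0$.

(c) We have $\chi(1)=\rho(1)$. For $z\le1$, \eqref{eq:dens} gives $\chi(1)-\chi(z)\ge(1-z)n(x)$. For $1<z\le3x/4$, it gives $\chi(z)-\chi(1)\le C(z-1)n(x)$. For $z>3x/4$, we have $z>3$ and $\chi(z)\le2\le Cz^3/x^3\le Cn(x)z^3/s$.
\end{proof}

\subsection*{The loss on the large jumps}

\begin{lemma}
\label{lem:loss}
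We have $P(G=0,\,M>1)\ge p\,\delta(1)$, and
\begin{align}
\label{eq:loss1}
P(B)&\ge E\big[\rho(M);\ G=0,\ M>1,\ M\notin J\big],\\
\label{eq:loss2}
P(B)&\ge p\,\rho(1)\,\delta(1).
\end{align}
\end{lemma}

\begin{proof}
The first claim holds because $P(G=0)\ge p$ and $P(G=0,M\le1)=p(1-\delta(1))$.

Let $A$ be the event that $M<x$ and at least two points have norm in $J$. Call a point of $\om$ with norm $u$ \emph{pivotal} if
$$
u>1,\qquad u\notin J,\qquad G_u=0,\qquad x-u\le\Sigma_u<x .
$$
The function $t\mapsto G_t+\Sigma_t$ is non-increasing and ends at $G$. At the norm of a pivotal point, it drops from a value at least $x$ to a value below $x$. So there is at most one pivotal point, and its existence implies $B$. Its existence also excludes $A$: if $u\ge x$ then $M\ge x$, while if $u\le x/2$ then $\Sigma_u<x$ allows at most one norm in $J$. By \eqref{eq:largest}, $P(B\setminus A)$ is therefore at least the right-hand side of \eqref{eq:loss1}. This proves \eqref{eq:loss1}. With Lemma \ref{lem:cp}(a) and (b), it also gives
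$$
P(B\setminus A)\ge\rho(1)\,P(G=0,\ M>1,\ M\notin J).
$$

On $A$ we have $\Sigma_1\ge x$, so $B\cap A=\{G<x\}\cap A$. Split $\{G=0,\ M\in J\}$ into the part $A_1$ where exactly one point has norm in $J$, and the rest $A_2$. Then $A_2\subset B\cap A$. Suppose next that $y\in\om$, $\|y\|\in J$ and $\om\setminus\{y\}\in A_1$. Then $\om$ has exactly two points with norm in $J$, it belongs to $A$, and $G(\om)\le\|y\|<x$. Mecke's formula thus gives $jP(A_1)\le2P(B\cap A)$. Hence, by Lemma \ref{lem:cp}(a),
$$
P(B\cap A)\ge\frac j{2+j}\big(P(A_1)+P(A_2)\big)\ge\rho(1)\,P(G=0,\ M\in J).
$$
Adding the last two displays and using the first claim gives \eqref{eq:loss2}.
\end{proof}

\subsection*{The gain from the small jumps}

\begin{proof}[End of the proof of Proposition \ref{prop:quant}]
We distinguish two cases.

\smallskip\noindent
{\it First case: $\delta(1)\le1/4$.} Since $\chi(0)=0$, Lemma \ref{lem:cp}(c) gives
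$$
E[\chi(G_1)]\le\rho(1)\delta(1)+n(x)\big(E[G_1]-\delta(1)+C\,E[\phi(G_1)]\big).
$$
Put $I=\int_{1/2}^1\delta(u)\,du$. In view of \eqref{eq:loss2}, inequality \eqref{eq:goal} will follow from
\begin{equation}
\label{eq:two}
\delta(1)-E[G_1]\ge I/4,\qquad E[\phi(G_1)]\le o(1)\,I .
\end{equation}
On $[1/2,1]$ we have $n\le8s$. So \eqref{eq:delta} gives $\delta(u)\le e^{\nu(u,v)}\delta(v)\le2\delta(v)$ for $1/2\le u\le v\le1$. In particular $\delta(1/2)\le4I$, and Lemma \ref{lem:small} applies at every $u\in[1/2,1]$.

For $c_0$ small,
$$
p\,w(u)=ue^{\nu(u,1)}\le1-\frac{1-u}2\quad\mbox{on }[1/2,1],\qquad
e^{\nu(1/2,1)}\sqrt{1/4+4V}\le\frac34 .
$$
We apply \eqref{eq:tele} between $1/2$ and $1$, and \eqref{eq:small1} at $1/2$. Since $p\,\delta(1)=P(G>0,M\le1)$, we obtain
$$
\delta(1)-E[G_1]\ge\frac1{2p}\,E\Big[1-\big(M\vee\tfrac12\big);\ G>0,\ M\le1\Big]
=\frac12\int_{1/2}^1e^{-\nu(u,1)}\delta(u)\,du\ge\frac I4 .
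$$
This is the first half of \eqref{eq:two}.

The function $\phi$ is non-negative and non-decreasing, so a jump of $\phi(G_u)$ at $u\le1$ is at most $\phi(G_{u-}+1)$. Moreover $\phi(z+1)\le z+4s^{-1}z^3\ind_{\{z>2\}}$. By Mecke's formula,
\begin{equation}
\label{eq:phi}
E[\phi(G_1)]\le E[\phi(G_{1/2})]+\int_{1/2}^1\Big(8s\,E[G_u]+32\,E[G_u^3;\,G_u>2]\Big)du .
\end{equation}
We may assume $\sqrt V\le1/6$. Then \eqref{eq:small2} with $t=z/3$ gives
$$
P(G_u\ge z)\le2\delta(u)\,(6eV)^{z/(3u)},\qquad 1/2\le u\le1,\quad z\ge2u .
$$
Integrating this tail, we find $E[G_u^3;G_u>2]\le o(1)\delta(u)$, $E[(G_{1/2}-1)^+]\le o(1)\delta(1/2)$, and
$$
E[G_{1/2}^3;\,G_{1/2}>3]\le CV^2\delta(1/2)\le Cc_0\,s\,\delta(1/2).
$$
Also $E[G_u]\le2\delta(u)$ by \eqref{eq:small1}. Inserting these bounds in \eqref{eq:phi} gives the second half of \eqref{eq:two}.

\smallskip\noindent
{\it Second case: $\delta(1)>1/4$.} Now $P(G=0,M>1)\ge1/8$ by Lemma \ref{lem:loss}. Hence $s/\alpha=\bnu(1)\ge1/8$, so $\alpha\le8s\le1$ and $V\le s$. We have
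$$
P(1<M\le1/s)+P(M\in J)\le s\log(1/s)+s\le1/16 .
$$
By Lemma \ref{lem:cp}(b) and $n(x)\le s$, we have $\rho(u)\ge n(x)/(4s)$ whenever $u>1/s$ and $u\notin J$. So \eqref{eq:loss1} gives
\begin{equation}
\label{eq:bigloss}
P(B)\ge\frac{n(x)}{64\,s}.
\end{equation}
Next, $G\ge G_1-\Sigma_1$, and $P(\Sigma_1\le5/4)=p\,(1+\nu(1,5/4))\ge1/2+s/10$. Therefore
$$
P(G_1\le5/4)\ge P(G=0)-P(\Sigma_1>5/4)\ge s/10 .
$$
By \eqref{eq:Bennett}, $P(\pm(G_1-E[G_1])\ge t)\le(es/t)^t$. At $t=5/4$ this bound is less than $s/10$, which forces $E[G_1]\le5/2$. The bound on the upper tail then gives $E[G_1^3;G_1>3]=o(1)$. By Lemma \ref{lem:cp}(a) and (c),
$$
E[\chi(G_1)]\le Cn(x)\big(1+o(1)/s\big)=o(1)\,n(x)/s .
$$
Together with \eqref{eq:bigloss}, this proves \eqref{eq:goal}.
\end{proof}

\begin{Rem}[A window has to be excluded]
\label{rem:window}
For any $\alpha$ and $p$, inequality \eqref{eq:iso} fails when $x$ is slightly larger than $R$. Take $R=1$, let $x\in(1,3/2)$ be close to $1$, and put $\beta=\nu(1,x)$. Let $Z$ be the number of points with norm in $(r,1)$, where $r\in(3/4,1)$ is chosen so that $P(Z\le1)=e^{-\beta}$. Then $G=\Sigma_x+\frac34(Z-1)^+$ belongs to $\Lip$, and $P(G=0)=p$.

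Both $G$ and $\Sigma_1$ exceed $x$ when $\Sigma_x>0$. Given $\Sigma_x=0$, the event $\{G\ge x\}$ has probability $P(Z\ge3)$, which is of order $\beta^{3/2}$ as $x\downarrow1$, whereas $\{\Sigma_1\ge x\}$ has probability at most $\beta^2/2$. So $P(G\ge x)>P(\Sigma_1\ge x)$. In particular, Proposition \ref{prop:mean} does not come from a stochastic domination by $\Sigma_R$. We have not tried to optimize the constants $4$ and $c_0$.
\end{Rem}

\begin{Rem}[Deviation from a median]
Let $R=(s/(\alpha\log2))^{1/\alpha}$. For $\alpha\le c_0\wedge1$, condition \eqref{eq:cond} holds with $p=1/2$. Proposition \ref{prop:quant} then gives the concentration function exactly outside one window:
$$
\sup_{F\in\Lip}P(F-m(F)\ge x)=P(\Sigma_R\ge x),\qquad x\in(0,R]\cup[4R,\infty),
$$
where $m(F)$ is a median of $F$. The choice of median does not matter. Indeed, for $R'>R$ the functional $\Sigma_{R'}$ has the unique median $0$, and it equals $\Sigma_R$ with probability tending to $1$ as $R'\downarrow R$.

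The same example shows that, for every $\alpha\in(0,2)$, this supremum equals $1/2$ on all of $(0,R]$. So in the class $\Lip$, no lower range bound about a median improves on the trivial one. This applies in particular to the case $\alpha\le1$ raised at the end of \cite{BH}.
\end{Rem}

\end{document}
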